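# Future costs meet Borchers–Du: the optimal memory exponent of Steiner tree estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dijkstra-Steiner algorithm of Hougardy, Silvanus and Vygen is guided by future costs. These are lower bounds, read off precomputed data, on the cost of connecting a vertex to a subset of the $k$ terminals. We determine how much data a given worst-case accuracy requires, for general graphs of any size with integer costs and distances at most $k^2$. Let $\rho_j$ be the $j$-restricted Steiner ratio of Borchers and Du. For fixed $j\ge2$, every fixed ratio below $\rho_j$ requires $k^{j+1-o(1)}$ bits, regardless of encoding and computation time. Conversely, we give a future cost of ratio $\rho_j$ that uses $O(k^j\log k)$ bits and preserves the worst-case run time of the algorithm. Thus the factor 2 of the 1-tree bound cannot be replaced by a smaller constant with $k^{3-\delta}$ bits, and a fixed ratio $1+\varepsilon$ takes $k^{\Theta(2^{1/\varepsilon})}$ bits. Ratio $1+o(1/\log k)$ requires $2^{k-o(k)}$ bits, essentially the table of all answers.

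## 1 Introduction

An instance of the Steiner tree problem consists of a connected undirected graph $G$ with $n$ vertices and $m$ edges, positive edge costs $c$, and a set $R$ of $k$ terminals. For $X\subseteq V(G)$, let $\operatorname{smt}(X)$ be the least cost of a tree containing $X$. The task is to compute $\operatorname{smt}(R)$. Logarithms are to base 2.

The dynamic program of Dreyfus and Wagner [5], as improved by Erickson, Monma and Veinott [7], takes $O(3^kn+2^k(n\log n+m))$ time. Hougardy, Silvanus and Vygen [9] turned it into a goal-oriented search with the same worst-case bound. Their Dijkstra-Steiner algorithm ranks a partial solution by its cost plus a *future cost* $\mathcal L(v,I)\le\operatorname{smt}(I\cup\{v\})$, where $I$ is the set of terminals still to be reached from $v$. Their 1-tree bound and TSP bound are within a factor 2 of the true value. For a fixed $v$, both are determined by $O(k^2)$ distances. We ask how much better a future cost can be if it may rely on more precomputed data, of any kind.

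One option is to store the optimum costs of all sets of at most $j$ terminals and to combine them. Borchers and Du [3] determined the loss $\rho_j$ of this method: $\rho_2=2$, $\rho_3=5/3$, $\rho_4=3/2$, and $\rho_j\approx1+1/\log j$. Their tight examples only limit this particular method. They say nothing about other summaries of the graph, such as dual solutions of linear programs or smaller graphs with new Steiner vertices.

We show that no summary achieves a better exponent. For integer costs and distances at most $k^2$, and for every fixed $1<\alpha<2$, the number of bits needed for ratio $\alpha$ is
$$k^{\,j(\alpha)+o(1)},\qquad\text{where } j(\alpha)=\min\{j:\rho_j\le\alpha\}.$$

| Ratio $\alpha$ | $[\frac53,2)$ | $[\frac32,\frac53)$ | $[\frac{13}9,\frac32)$ | $[\frac75,\frac{13}9)$ | $1+\frac1h$, integer $h\ge2$ |
|---|---|---|---|---|---|
| Exponent of $k$ | 3 | 4 | 5 | 6 | $2^h$ |

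The memory bound is unconditional. It also gives the optimal exponent for the number of edges of a graph that approximates the Steiner costs of all terminal subsets. The matching future cost satisfies the consistency condition of [9] and leaves the worst-case run time unchanged.

We prove two further bounds in the same setting. First, suppose all vertices may share a free table whose size is any function of $k$. A fixed ratio $1+\varepsilon$ then still needs $k^{\Omega(\varepsilon2^{1/\varepsilon})}$ bits per vertex, for small $\varepsilon$. Second, as the error passes $1/\log k$, the required memory changes from subexponential to exponential in $k$. All these results concern worst-case accuracy in general graphs with many more vertices than terminals. They are not run time lower bounds.

The closest earlier work is that of Borchers and Du [3]. We borrow their use of binary trees with doubling edge costs and their idea of averaging over shifted decompositions. Chen, Khanna and Tan [4] use similar trees to show that estimating a single Steiner tree cost within a factor below $5/3$ takes $\Omega(n^2)$ distance queries; see [12] for recent results in that model. Those bounds restrict access to the graph, whereas our preprocessing sees all of it. The lossy kernel of Lokshtanov et al. [11] also rests on [3]. A kernel has to preserve only one terminal set, so our bounds do not apply to kernels.

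For shortest paths, Eden, Indyk and Xu [6] relate the memory of A\* heuristics to the search effort. The counting argument for distance oracles [13] shows that $\Omega(k^2)$ bits are needed for any ratio below 3. We know of no earlier bound for Steiner costs that exceeds this. We use the same counting principle, together with set families of the kind that Alon and Shapira [1] obtained by Behrend's method [2]. The main new step is to overlay many trees on the same terminals so that no combination of them can imitate a missing one, even if it passes through terminals outside the query.

Section 2 fixes the model. Section 3 describes the hard instances, and Section 4 derives the memory bounds. The matching future cost is given in Section 5. Section 6 treats errors that vanish as $k$ grows.

## 2 The Model

Fix a root terminal $r_0\in R$. We write $d(v,w)$ for the distance in $G$, and $d(v,I)=\min_{t\in I}d(v,t)$.

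**Definition 1** ([9]). A function $\mathcal L:V(G)\times2^R\to\mathbb R_{\ge0}$ is a *valid lower bound* if $\mathcal L(r_0,\{r_0\})=0$ and
$$\mathcal L(v,I)\le\mathcal L(w,I')+\operatorname{smt}((I\setminus I')\cup\{v,w\})$$
for all $v,w\in V(G)$ and $\{r_0\}\subseteq I'\subseteq I\subseteq R$.

Validity implies $\mathcal L(v,I)\le\operatorname{smt}(I\cup\{v\})$ for $r_0\in I$. If a valid lower bound can be evaluated in time $f_{\mathcal L}$, the Dijkstra-Steiner algorithm finds an optimum tree in time
$$O(3^kn+2^k(n\log n+m)+2^knf_{\mathcal L})\tag{1}$$
by [9, Theorems 2 and 3]. Our memory bounds do not assume validity. They therefore also cover the admissible heuristics allowed by Fichte, Hecher and Schidler [8].

To count bits, we consider instances with positive integer costs and all distances at most $k^2$. The terminals are numbered $1,\dots,k$, and $n$ is unrestricted.

**Definition 2.** A *scheme* assigns a bit string $\sigma(v)$ to every vertex $v$ of every such instance. It has a decoder which, given only $k$, $\sigma(v)$ and a set $I$ with $r_0\in I\subseteq R$, returns a number $\mathcal L(v,I)$. The scheme has *ratio* $\alpha$ if always
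$$\operatorname{smt}(I\cup\{v\})/\alpha\le\mathcal L(v,I)\le\operatorname{smt}(I\cup\{v\}).$$
Its *size*, a function of $k$, is the maximum length of $\sigma(v)$.

Neither encoding nor decoding is limited in time. The string $\sigma(v)$ comprises all data needed at $v$, including data shared with other vertices. Tables that can be recomputed from $\sigma(v)$ are free. For example, the 1-tree bound and the TSP bound are schemes of ratio 2 and size $O(k^2\log k)$.

**Definition 3.** Write an integer $j\ge2$ as $j=2^\ell+s$ with $\ell\ge0$ and $1\le s\le2^\ell$. Set
$$\lambda_j=\ell+\frac{s}{2^\ell},\qquad\rho_j=1+\frac1{\lambda_j}.$$

The sequence $\lambda_j$ is strictly increasing. We have $\lambda_j\le\log j$, with equality for powers of two. Borchers and Du [3] proved that every terminal set $I$ carries a connected hypergraph whose hyperedges $K$ have at most $j$ elements and satisfy $\sum_K\operatorname{smt}(K)\le\rho_j\operatorname{smt}(I)$. They also showed that $\rho_j$ is the best such constant.

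## 3 The Construction

Fix $j=2^\ell+s$ as in Definition 3 and a positive multiple $N$ of $2^\ell$. The tree $T$ consists of $N/2^\ell$ complete binary trees of depth $\ell$ and one further vertex, the *top*, which is adjacent to their roots. We call the $N$ leaves *positions* and number them $1,\dots,N$.

A vertex of a binary tree that lies $i$ edges above the leaves has *height* $2^i-1$. The top has height $j-1$. The cost of an edge is the difference of the heights of its ends. Each of the $\ell$ binary levels then costs $N$, and each edge at the top costs $s$. Hence
$$c(T)=\lambda_jN.\tag{2}$$
A vertex of height $\eta$ other than the top has exactly $\eta+1$ positions below it.

Let $U$ be a set of terminals, each of which is assigned a position. A *word* is a nonempty set $x\subseteq U$ whose elements have distinct positions. Let $T(x)$ be the union of the paths from these positions to the top.

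For a family $S$ of words, we build a graph $H_S$ as follows. Start with the vertices $U$. For each $y\in S$, add a new copy of $T(y)$ and identify each of its leaves with the terminal of $y$ at that position. Vertices inherit their heights from $T$, so $U$ is the set of vertices of height 0. The natural projection from $H_S$ to $T$ maps edges to edges and preserves heights.

The *pieces* of a forest $Z$ in $H_S$ are the connected components of $Z-U$. A piece $C$ lies in the copy of a single word, and its neighbors in $Z$ belong to that word. Let $\eta(C)$ be the largest height in $C$. All neighbors of $C$ lie below its highest vertex, so
$$\text{a piece } C \text{ that contains no top has at most } \eta(C)+1 \text{ neighbors.}\tag{3}$$

**Lemma 4.** *Let $x$ be a word and $Z$ a forest in $H_S$ that contains $x$. Suppose $Z$ has $\kappa$ components and contains $f$ terminals outside $x$. Then*
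$$c(Z)\ge c(T(x))+\sum_{C}\eta(C)+f-\kappa(j-1),$$
*where the sum is over the pieces of $Z$.*

*Proof.* For $z\in\{0,\dots,j-2\}$, say that an edge *spans* $z$ if exactly one of its ends has height at most $z$. The cost of an edge is the number of values it spans. Let $e_z$ and $n_z$ count the edges spanning $z$ in $Z$ and in $T(x)$, respectively.

Deleting these $e_z$ edges from $Z$ leaves $\kappa+e_z$ trees. Each is either *high*, with all heights above $z$, or *low*, with all heights at most $z$.

A high tree contains no terminal, so it lies in one piece. Every piece with $\eta(C)>z$ contains a high tree.

A low tree projects into the part of $T$ below a single edge spanning $z$. Each of the $n_z$ edges of $T(x)$ that span $z$ has a position of $x$ below it. So there are at least $n_z$ low trees. For $z=0$, the low trees are the individual terminals of $Z$, and there are $n_0+f$ of them.

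Therefore
$$\kappa+e_z\ge n_z+|\{C:\eta(C)>z\}|,$$
with an additional term $f$ on the right for $z=0$. Summing over $z$ proves the claim. ∎

Now let $U=R\setminus\{r_0\}$. The instance $G_S$ arises from $H_S$ by joining $r_0$ to every other terminal with an edge of cost $j$. It is connected and its distances are at most $4j$.

We want the Steiner cost of a word to reveal whether it belongs to $S$. Small intersections between words are not enough to obtain the exact ratio $\rho_j$, because a terminal outside the query could serve as a hub for many copies. The second condition below prevents this.

**Definition 5.** A family $W$ of words, each with more than $j$ elements, is *$j$-sparse* if

1. $|x\cap y|\le j$ for all distinct $x,y\in W$, and
2. $y\cap y'\subseteq x$ whenever $x,y,y'\in W$ are such that $x\cap y$ and $x\cap y'$ are distinct sets of size $j$.

Both conditions hold if distinct words share at most $j-1$ terminals.

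**Lemma 6.** *Let $W$ be $j$-sparse, $S\subseteq W$ and $x\in W$. In $G_S$,*
$$\operatorname{smt}(x\cup\{r_0\})\ \begin{cases}\le c(T(x))+j&\text{if }x\in S,\\ \ge c(T(x))+|x|&\text{if }x\notin S.\end{cases}$$

*Proof.* If $x\in S$, take the copy of $T(x)$ and one edge to $r_0$.

Let $x\notin S$, and let $Y$ be a tree containing $x\cup\{r_0\}$ in which $r_0$ has degree $\kappa$. Apply Lemma 4 to $Z=Y-r_0$. Since $c(Y)=c(Z)+\kappa j$, we get
$$c(Y)\ge c(T(x))+\sum_C\eta(C)+f+\kappa.\tag{4}$$

Root $Y$ at $r_0$. Every piece then has one parent, which lies in $U$. Its other neighbors are its children. Let $\operatorname{ch}(C)$ be the number of children of $C$ that belong to $x$. No edge joins two vertices of $U$, so every element of $x$ is a child of $r_0$ or of a piece. Thus
$$|x|\le\kappa+\sum_C\operatorname{ch}(C).\tag{5}$$

If $C$ contains no top, then $\operatorname{ch}(C)\le\eta(C)$ by (3). Otherwise $\eta(C)=j-1$, and $C$ lies in the copy of a word $y\ne x$. Condition 1 gives $\operatorname{ch}(C)\le j=\eta(C)+1$. Call $C$ *tight* if equality holds. In that case all of $x\cap y$ consists of children of $C$, so the parent of $C$ lies in $y\setminus x$.

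Suppose two tight pieces, in the copies of $y$ and $y'$, have the same parent. Their sets of children are disjoint, so $x\cap y$ and $x\cap y'$ are distinct sets of size $j$. The common parent lies in $(y\cap y')\setminus x$, which contradicts condition 2.

Hence there are at most $f$ tight pieces, and $\sum_C\operatorname{ch}(C)\le\sum_C\eta(C)+f$. Together with (4) and (5), this yields $c(Y)\ge c(T(x))+|x|$. ∎

**Lemma 7.** *Let $W$ be a nonempty $j$-sparse family on $k-1$ terminals such that*
$$\alpha\,(c(T(x))+j)<c(T(x))+|x|\qquad\text{for all }x\in W.$$
*Then every scheme of ratio $\alpha$ assigns at least $|W|$ bits to $r_0$ in some instance $G_S$.*

*Proof.* We have $k\ge j+2$, so $4j\le k^2$ and the scheme applies to all $G_S$. By Lemma 6, $x\in S$ holds if and only if
$$\alpha\,\mathcal L(r_0,x\cup\{r_0\})<c(T(x))+|x|.$$
So $\sigma(r_0)$ determines $S$. There are $2^{|W|}$ choices of $S$, but fewer strings of length less than $|W|$. ∎

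The argument is a reduction from the index problem on $|W|$ bits, whose randomized one-way communication complexity is $\Omega(|W|)$ [10]. Up to a constant factor, Lemma 7 therefore also holds for randomized schemes that answer each query correctly with probability $2/3$.

## 4 Memory Bounds

Condition 1 of Definition 5 allows at most $k^{j+1}$ words. We now come close to this number. Three words of size $N$ that violate condition 2 span at most $3N-2j-1$ terminals, and Alon and Shapira [1] constructed families of $k^{j+1-o(1)}$ sets without such triples. We include a proof by Behrend's method that also provides the positions.

**Lemma 8.** *Let $j$ and $N>j$ be fixed. For large $k$, there is a $j$-sparse family of $k^{j+1}2^{-O(\sqrt{\log k})}$ words of size $N$ on $k-1$ terminals.*

*Proof.* Set
$$D=\lceil\sqrt{\log k}\,\rceil,\qquad A=(j+1)N^j,\qquad M=\left\lfloor\frac1A\Big(\frac{k-1}N\Big)^{1/D}\right\rfloor.$$
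Then $M\le2^{\sqrt{\log k}}$ and $M^D\ge k\,2^{-O(\sqrt{\log k})}$. For each position $p$ and each vector $u\in\{0,\dots,AM-1\}^D$, create a terminal $(p,u)$ at position $p$. These are at most $k-1$ terminals. Any remaining terminals occur in no word.

A tuple $X=(X_0,\dots,X_j)$ of vectors in $\{0,\dots,M-1\}^D$ defines the polynomial $X(p)=\sum_ip^iX_i$ and the word
$$x=\{(p,X(p)):1\le p\le N\}.$$
Distinct polynomials of degree at most $j$ agree in at most $j$ positions. So distinct tuples give distinct words, and condition 1 holds.

The matrix $(\langle X_i,X_{i'}\rangle)_{i,i'}$ takes at most $(DM^2)^{(j+1)^2}$ values. Let $W$ consist of the words of the tuples with the most frequent value. Then
$$|W|\ge\frac{M^{D(j+1)}}{(DM^2)^{(j+1)^2}}\ge k^{j+1}2^{-O(\sqrt{\log k})}.$$
For all positions $p,p'$, the number $\langle X(p),X(p')\rangle$ is the same for all these tuples.

To check condition 2, let $x,y,y'$ be as stated there, with tuples $X,Y,Y'$. Let $(p,u)\in y\cap y'$. If $p'$ is the position of a terminal in $x\cap y$, then
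$$\langle u,X(p')\rangle=\langle Y(p),Y(p')\rangle=\langle X(p),X(p')\rangle.$$
The same holds for the positions of $x\cap y'$, using $Y'$. So the polynomial $p'\mapsto\langle u-X(p),X(p')\rangle$, of degree at most $j$, has at least $j+1$ roots. It vanishes identically, and in particular $\langle u-X(p),X(p)\rangle=0$. Since also $\|u\|=\|Y(p)\|=\|X(p)\|$, we obtain
$$\|u-X(p)\|^2=\|u\|^2-\|X(p)\|^2-2\langle u-X(p),X(p)\rangle=0.$$
Thus $(p,u)\in x$. ∎

**Theorem 9.** *Let $j\ge2$ and $\alpha<\rho_j$ be fixed. Every scheme of ratio $\alpha$ has size at least $k^{j+1}2^{-O(\sqrt{\log k})}$.*

*Proof.* As $N$ grows, $(\lambda_jN+N)/(\lambda_jN+j)$ tends to $\rho_j$. Fix a multiple $N>j$ of $2^\ell$ for which this quotient exceeds $\alpha$. Every word of the family from Lemma 8 satisfies $T(x)=T$ and $|x|=N$. By (2), Lemma 7 applies. ∎

Only queries with $v=r_0$ were used. The theorem is thus a bound for every data structure that approximates the function $I\mapsto\operatorname{smt}(I)$ on $2^R$. Subdividing edges shows that it holds for unit costs as well.

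Call a weighted graph $G'$ with $R\subseteq V(G')$ an *$\alpha$-emulator* of $G$ if $\operatorname{smt}_G(I)\le\operatorname{smt}_{G'}(I)\le\alpha\operatorname{smt}_G(I)$ for all $I\subseteq R$. For fixed $j$, there is always a $\rho_j$-emulator with $O(k^j)$ edges. Indeed, by [3] it suffices to take a separate copy of an optimum tree for each set of at most $j$ terminals and to suppress Steiner vertices of degree two.

**Corollary 10.** *For fixed $j\ge2$ and $\alpha<\rho_j$, there are instances with $k$ terminals all of whose $\alpha$-emulators have at least $k^{j+1}2^{-O(\sqrt{\log k})}$ edges.*

*Proof.* Fix $\alpha<\alpha'<\rho_j$, and consider the instances $G_S$ used in Theorem 9 for $\alpha'$. Suppose each has an $\alpha$-emulator with at most $m'$ edges.

All Steiner costs of terminal sets in $G_S$ are at most $jk$. So we may delete the emulator's edges of cost above $\alpha jk$, and then its isolated Steiner vertices. Round the other costs up to multiples of $(\alpha'-\alpha)/m'$. This raises each Steiner cost by at most $\alpha'-\alpha$. Nonzero Steiner costs in $G_S$ are at least 1, so the result is an $\alpha'$-emulator.

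It can be described by $O(m'\log(m'k))$ bits, and it determines $S$ as in Lemma 7. Hence $m'\log(m'k)=\Omega(|W|)$, which gives the claim. ∎

When $n$ is much larger than $k$, data stored once is far cheaper than data stored at every vertex. The next theorem shows that the exponent remains exponential in $1/\varepsilon$ even if shared data is free.

**Theorem 11.** *Fix an integer $h\ge2$ and $\alpha<1+1/(h+2)$, and let $a=\lfloor2^h/(h+2)\rfloor$. Allow the decoder to read an additional table that depends on the instance but not on $v$, and whose length is bounded by an arbitrary function $\tau(k)$. Then ratio $\alpha$ still requires strings $\sigma(v)$ of length $\Omega(k^a)$.*

*Proof.* Take $j=N=2^h$. Then $T$ is a complete binary tree with $c(T)=hN$. Its top has height $N-1$, so the bound in (3) holds for all pieces.

Choose a prime $q\ge N$ with $q=\Omega(k)$ and $(N-1)q<k$. Let $U$ consist of $r_0$, at position 1, and the terminals $(p,u)$ with $2\le p\le N$ and $u\in\mathbb F_q$. Each polynomial $P$ over $\mathbb F_q$ of degree less than $a$ gives the word
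$$\{r_0\}\cup\{(p,P(p)):2\le p\le N\}.$$
This is a family $W$ of $q^a$ words, any two of which share at most $a$ terminals.

Let $S_1,\dots,S_M$ be nonempty subsets of $W$. Add vertices $v_1,\dots,v_M$ to $H_W$. For each $y\in S_i$, join $v_i$ to the top of the copy of $y$ by an edge of cost $N$. Attach any terminals outside $U$ to $r_0$ as leaves, with edges of cost 1. All distances are at most $4N$.

If $x\in S_i$, then $\operatorname{smt}(x\cup\{v_i\})\le(h+1)N$. We claim that
$$\operatorname{smt}(x\cup\{v_i\})\ge(h+2)N-a\qquad\text{for }x\in W\setminus S_i.$$
Let $Y$ be an optimum tree, and let $Z=Y-\{v_1,\dots,v_M\}$ have $\kappa$ components. Each component contains a top at which an edge of cost $N$ of $Y$ leaves $Z$. Thus $c(Y)\ge c(Z)+\kappa N$ and $\sum_C\eta(C)\ge\kappa(N-1)$. Lemma 4 gives $c(Z)\ge hN$, which settles the case $\kappa\ge2$.

If $\kappa=1$, root $Z$ at a neighbor of $v_i$ in $Y$. This is the top of the copy of a word $y\neq x$. Its piece $C_0$ has at most $a$ children in $x$. Every other piece $C$ has a parent, and hence at most $\eta(C)$ children. Every terminal of $x$ is the child of a piece, so $\sum_{C\ne C_0}\eta(C)\ge N-a$. As $\eta(C_0)=N-1$, Lemma 4 gives $c(Z)\ge hN+N-a$. The claim follows.

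By the choice of $a$,
$$\frac{(h+2)N-a}{(h+1)N}\ge\frac{h+2-1/(h+2)}{h+1}=1+\frac1{h+2}>\alpha.$$
So the table and $\sigma(v_i)$ determine $S_i$. If all strings have length at most $\beta$, then
$$2^{\tau(k)+1}\,2^{(\beta+1)M}\ge(2^{|W|}-1)^M.$$
Letting $M$ tend to infinity yields $\beta\ge q^a-2$. ∎

## 5 A Matching Future Cost

It remains to attain ratio $\rho_j$ with a bound that the Dijkstra-Steiner algorithm can use. The obvious candidate is the cost of a cheapest $j$-restricted tree for $I\cup\{v\}$, divided by $\rho_j$. It is not valid, even for $j=2$. In a unit-cost star whose five leaves are the terminals, its value for $I=R$ is $5/2$ at the center and $4$ at a leaf. (This also corrects a side remark after Lemma 8 of [9], on which nothing there depends.) We instead average several estimates, which differ in how many terminals the component at $v$ may contain.

For $\emptyset\ne J\subseteq I\subseteq R$, let $g(I,J)$ be the minimum of $\sum_{K\in\mathcal K}\operatorname{smt}(K)$ over all families $\mathcal K$ of subsets of $I$ of size at most $j$ such that the hypergraph $(I,\mathcal K\cup\{J\})$ is connected. For $a\ge1$, set
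$$F_a(v,I)=\min_{J\subseteq I,\ 1\le|J|\le a}\big(\operatorname{smt}(J\cup\{v\})+g(I,J)\big).$$
Then $F_a(v,I)\ge\operatorname{smt}(I\cup\{v\})$. Moreover, for nonempty $I,I_1,I_2$,
$$F_{a+b}(v,I_1\cup I_2)\le F_a(v,I_1)+F_b(v,I_2),\tag{6}$$
$$F_1(v,I)\le F_j(v,I)+d(v,I).\tag{7}$$
For (6), unite the two optimal sets $J$ and the two optimal families. For (7), add the optimal set $J$ for $F_j(v,I)$ to its family, and use a terminal of $I$ nearest to $v$ as the new set $J$.

Let $B$ be the rooted binary tree with $j$ leaves in which a node with $a\ge2$ leaves below it has children with $\lceil a/2\rceil$ and $\lfloor a/2\rfloor$ leaves. For a node $u$, let $a_u$ be its number of leaves and $\mu_u=2^{-\operatorname{depth}(u)}$. The levels $0,\dots,\ell$ of $B$ are complete, and the only further level has $2s$ nodes. Hence
$$\sum_{u\text{ leaf}}\mu_u=1,\qquad\sum_{u\ne\text{root}}\mu_u=\lambda_j.\tag{8}$$

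**Definition 12.** For nonempty $I\subseteq R$, let
$$\Phi(v,I)=d(v,I)+\sum_{u\ne\text{root}}\mu_uF_{a_u}(v,I),\qquad\mathcal L^*_j(v,I)=\frac{\Phi(v,I)}{\lambda_j+1}.$$
Set $\mathcal L_j^*(v,\emptyset)=0$.

For $j=2$, this is $d(v,I)$ plus half the cost of a minimum spanning tree in the distance graph of $I$, a close relative of the 1-tree bound.

**Lemma 13.** *The function $\mathcal L=\mathcal L^*_j$ is a valid lower bound, and $\mathcal L(v,I)\ge\operatorname{smt}(I\cup\{v\})/\rho_j$.*

*Proof.* The inequality follows from (8) and $F_a(v,I)\ge\operatorname{smt}(I\cup\{v\})$. For validity, we first establish three properties:

- (i) $\mathcal L(t,\{t\})=0$ for $t\in R$;
- (ii) $\mathcal L(v,I)\le\mathcal L(w,I)+d(v,w)$;
- (iii) $\mathcal L(v,I_1\cup I_2)\le\mathcal L(v,I_1)+\mathcal L(v,I_2)$.

Properties (i) and (ii) hold for $d(v,I)$ and for each $F_a$. By (8), $\mathcal L$ is a convex combination of these functions, so they hold for $\mathcal L$.

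For (iii), we may assume that $I_1$ and $I_2$ are nonempty. Let $I=I_1\cup I_2$. For an inner node $u$ of $B$ with children $u',u''$, applying (6) in both orders gives
$$2F_{a_u}(v,I)\le\sum_{i=1}^2\big(F_{a_{u'}}(v,I_i)+F_{a_{u''}}(v,I_i)\big).$$
Multiply by $\mu_u/2=\mu_{u'}=\mu_{u''}$ and sum over all inner nodes, including the root. This yields
$$\sum_{u\text{ inner}}\mu_uF_{a_u}(v,I)\le\sum_{i=1}^2\big(\Phi(v,I_i)-d(v,I_i)\big).$$
The left sum contains the root term $F_j(v,I)$, which is absent from $\Phi(v,I)$. It lacks the leaf terms, which add up to $F_1(v,I)$. Using (7), we obtain
$$\begin{aligned}\Phi(v,I)&=d(v,I)+F_1(v,I)-F_j(v,I)+\sum_{u\text{ inner}}\mu_uF_{a_u}(v,I)\\&\le2d(v,I)+\sum_{i=1}^2\big(\Phi(v,I_i)-d(v,I_i)\big)\\&\le\Phi(v,I_1)+\Phi(v,I_2).\end{aligned}$$

Now let $v,w,I,I'$ be as in Definition 1. Root an optimum tree $Y$ for $(I\setminus I')\cup\{v,w\}$ at $v$, and let $Y_t$ be the subtree below a vertex $t$. Let $I_t$ consist of the terminals of $I\setminus I'$ in $Y_t$, together with $I'$ if $w\in V(Y_t)$.

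The set $I_t$ is the union of the corresponding sets of the children of $t$, of $\{t\}$ if $t\in I\setminus I'$, and of $I'$ if $t=w$. By (i)–(iii) and induction from the leaves,
$$\mathcal L(t,I_t)\le c(Y_t)+\begin{cases}\mathcal L(w,I')&\text{if }w\in V(Y_t),\\0&\text{otherwise.}\end{cases}$$
For $t=v$, this is the required inequality. ∎

**Theorem 14.** *The valid lower bound $\mathcal L^*_j$ has ratio $\rho_j$. It is determined by at most $k^j$ numbers shared by all vertices and at most $k^{\lceil j/2\rceil}$ numbers per vertex. For fixed $j$, it gives a scheme of size $O(k^j\log k)$, and the Dijkstra-Steiner algorithm with $\mathcal L_j^*$ runs in $O(3^kn+2^k(n\log n+m))$ time, including preprocessing.*

*Proof.* Validity and ratio follow from Lemma 13. The shared numbers are $\operatorname{smt}(K)$ for $K\subseteq R$ with $1\le|K|\le j$. They determine $g$. Every non-root node of $B$ has $a_u\le\lceil j/2\rceil$, so at $v$ we only need $\operatorname{smt}(J\cup\{v\})$ for $1\le|J|\le\lceil j/2\rceil$. In the setting of Definition 2, each number is an integer of size at most $k^3$.

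For fixed $j$, the algorithm of [7], restricted to sets of at most $j$ terminals, computes all these numbers in $O(k^j(n\log n+m))$ time.

Next we tabulate $g(I,J)$ for all $I$ and all $|J|\le\lceil j/2\rceil$. We have $g(J,J)=0$, and for $I\supsetneq J$,
$$g(I,J)=\min\{g(I\setminus K',J)+\operatorname{smt}(K)\ :\ K\subseteq I,\ |K|\le j,\ \emptyset\ne K'\subsetneq K,\ K'\cap J=\emptyset\}.$$
Each term on the right describes a feasible family. Conversely, an inclusion-minimal optimal family can be ordered so that each set meets the union of $J$ and the earlier sets and adds a new terminal. Take $K$ to be the last set and $K'$ the terminals it adds.

Filling the table takes $O(2^kk^{2j})=O(3^k)$ time. Afterwards, one evaluation of $\mathcal L_j^*$ takes $O(k^{\lceil j/2\rceil})$ time. The run time now follows from (1). ∎

For instance, $\mathcal L_4^*$ has ratio $3/2$ and stores only $O(k^2)$ numbers per vertex, in addition to the shared data. Combining Theorem 14 with Theorem 9, applied to $j-1$, gives our main result.

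**Theorem 15.** *Fix $1<\alpha<2$, and let $j$ be the least integer with $\rho_j\le\alpha$. The minimum size of a scheme of ratio $\alpha$ lies between $k^j2^{-O(\sqrt{\log k})}$ and $O(k^j\log k)$. The upper bound is attained by a valid lower bound. For $\alpha=1+\varepsilon$, we have $2^{1/\varepsilon}\le j\le2^{\lceil1/\varepsilon\rceil}$.* ∎

## 6 Vanishing Errors

The same construction applies when $j$ grows with $k$. In this range, ordinary error-correcting codes can replace Lemma 8.

**Theorem 16.** *The minimum size of a scheme of ratio $1+1/(\gamma\log k)$ is*

- *(a) $2^{k^{\gamma+o(1)}}$ for constant $0<\gamma<1$,*
- *(b) $2^{\Theta(k)}$ for constant $\gamma>1$,*
- *(c) $2^{k-o(k)}$ if $\gamma=\gamma(k)$ tends to infinity.*

*Proof.* For the upper bound in (a), use Theorem 14 with $j=2^{\lceil\gamma\log k\rceil}\le2k^\gamma$. For (b) and (c), store all values $\operatorname{smt}(I\cup\{v\})$ in $O(2^k\log k)$ bits.

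For the lower bounds in (a) and (b), let $j\ge2$ be a power of two and $b\ge2$ an integer with $6b^2j<k$. Take $N=bj$ positions with $q=6b$ terminals each. Greedily choose words of size $N$ that pairwise share fewer than $j$ terminals. Each choice excludes at most $\binom Njq^{N-j}$ of the $q^N$ candidates, so we obtain at least
$$\frac{q^j}{\binom Nj}\ge\Big(\frac q{eb}\Big)^j\ge2^j$$
words. By (2) and Lemma 7, size at least $2^j$ is necessary for every ratio below
$$\frac{N\log j+N}{N\log j+j}\ \ge\ 1+\frac{1-1/b}{\log j+1}.\tag{9}$$

For (a), let $b=\lceil\log k\rceil$, and let $j$ be the largest power of two not exceeding $k^\gamma/4$. For large $k$, we have $6b^2j<k$ and
$$\log j+1\le\gamma\log k-1<(1-1/b)\gamma\log k.$$
So (9) exceeds the given ratio, and $j\ge k^\gamma/8$.

For (b), fix $b$ with $1-1/b>1/\gamma$, and let $j$ be the largest power of two with $6b^2j<k$. Then $j=\Omega(k)$ and $\log j+1\le\log k$, so again (9) exceeds the given ratio.

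For (c), let $t=\lfloor3k/\gamma\rfloor+1=o(k)$ and $j=\lfloor(k-1)/2\rfloor-t$. Let $N$ be the least multiple of $2^\ell$ with $N\ge k-1$, so that $N\le2k$. Give the $k-1$ non-root terminals distinct positions.

Greedily choose words of size $j+t$ that pairwise share fewer than $j$ terminals. Two such words sharing at least $j$ terminals have a symmetric difference of size at most $2t$. So each choice excludes at most $\sum_{i\le2t}\binom{k-1}i=2^{o(k)}$ candidates, and we obtain $2^{k-o(k)}$ words. Each of them satisfies $c(T(x))+j\le\lambda_jN+j\le3k\log k$, and therefore
$$\frac{c(T(x))+|x|}{c(T(x))+j}\ge1+\frac t{3k\log k}>1+\frac1{\gamma\log k}.$$
Lemma 7 completes the proof. ∎

## 7 Discussion

In terms of worst-case ratio, the 1-tree bound of [9] is already optimal among all future costs based on at most $k^{3-\delta}$ bits. Beyond that, the best ratio falls along the Borchers–Du sequence, by one step for each additional power of $k$. Eliminating an error of order $1/\log k$ takes almost as much memory as storing every answer.

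Our hard instances are far from planar and have many Steiner vertices. Some growth of $n$ is unavoidable, since the graph itself is a summary with ratio 1. The hard queries in Theorem 9 have constant size, whereas those in Theorem 16(b) and (c) have linear size. Much smaller summaries may suffice on the grid graphs of VLSI design, and we have not tested $\mathcal L_j^*$ in practice.

Two gaps remain. We do not know whether a superpolylogarithmic loss, such as the factor $2^{O(\sqrt{\log k})}$ in Theorem 9, is necessary. Also, when shared data is free, Theorems 11 and 14 only place the exponent of the memory per vertex for ratio $1+\varepsilon$ between $\Omega(\varepsilon2^{1/\varepsilon})$ and $O(2^{1/\varepsilon})$.
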